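# What Latent Prediction Measures When Its Targets Are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding predictive training fits a code to a learned target by squared error and normalizes the target to prevent collapse. We determine, up to universal constants, what this objective measures when the target must be standard Gaussian. Our results concern population objectives with unrestricted, possibly randomized teachers, normalized exactly within each prediction context. For every finite source and every code, the best explained variance is comparable to the least mutual information of any channel that matches the code on all squared-error tasks. The comparison loses a universal factor and an additive constant. We then study fixed-bit nonlinear codes for jointly Gaussian sources with finitely many later requests. Optimal codes retain at least a fraction $1/(2\log 2)-\varepsilon$ of the best predictive information, up to an additive term depending only on $\varepsilon$. Relaxing the normalization to a sub-Gaussian constraint raises this fraction to $1-\varepsilon$, for all dimensions, spectra and budgets. For general sources, an example shows that squared error can overlook almost all predictive information, whatever the teacher.

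## 1 Introduction

Joint-embedding predictive architectures learn without negatives or an input decoder (Assran et al., 2023). A teacher embeds the target, and a predictor estimates that embedding from the code. To exclude constant teachers, the embedding may be whitened (Ermolov et al., 2021) or pushed toward a standard Gaussian (Balestriero & LeCun, 2025).

When the code has a fixed number of bits, the objective decides what is stored. Anonymous (2027) shows that finite contrastive matching, power divergences and a covariance-normalized family of learned targets can each discard information that log-loss prediction would keep. We ask whether a different normalization repairs latent prediction, and how far any such repair can go.

Consider an eight-bit code for two independent uniform strings. A four-bit string $A$ is requested with probability $.9$, and an eight-bit string $B$ otherwise. Storing $A$ and half of $B$ yields four bits per request. Storing $B$ yields $.8$ bits. A whitened teacher can output every nonempty parity of the requested string. The two codes then explain variances $15$ and $25.5$, so whitening prefers the worse code. With Gaussian targets, the first code explains at least $8/\pi\approx2.55$ and the second at most $1.11$. The order agrees with prediction.

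The upper bound in this example is classical (Bobkov & Götze, 1999). The difficulty is the converse, which requires a teacher that makes the code's information visible in a conditional mean. Recent analyses relate squared error to information under Gaussian prediction errors (Levy et al., 2026), prove linear identifiability for Gaussian latents (Klindt et al., 2026), or exhibit failures of Gaussian regularization (Xu, 2026). Liu (2026) bounds the best Gaussian coupling to a fixed vector by a rate-distortion integral. Makur & Polyanskiy (2018) compare channels through $\chi^2$ domination at every input law. Our comparison uses one input law and optimizes over all features.

We characterize the Gaussian-normalized score for arbitrary finite sources, up to universal constants (Theorem 3). For Gaussian sources, we compare its optimal codes with all randomized fixed-bit encoders (Theorem 5). The teachers there come from the sharp logarithmic Hardy–Littlewood–Sobolev inequality and from spherical spin glasses. Section 5 shows why some assumption on the source is needed for agreement with prediction.

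## 2 Scoring a code against a learned target

A possibly randomized encoder observes $Y$ and stores $Z$, which takes at most $2^n$ values. Put $h=n\log2$. A context $V$ with finitely many values arrives later, and the prediction target is $X$. Write

$$I(Z)=I(X;Z\mid V),\qquad I^*=\sup_Z I(Z).$$

The log-loss regret of the code is $I^*-I(Z)$. Logarithms are natural.

A *teacher* generates a vector $T$ of any finite width from $(X,V)$ and fresh randomness. Its *gain* is the reduction in squared error,

$$g(T,Z)=\mathbb E|T|^2-\min_q\mathbb E|T-q(Z,V)|^2=\mathbb E\big|\mathbb E[T\mid Z,V]\big|^2 .$$

We compare three normalizations, each imposed conditionally on every value of $V$.

| Normalization | Constraint | Score $\frac12\sup_T g(T,Z)$ |
|---|---|---|
| Whitened | mean zero and identity covariance | $S_{\rm W}(Z)$ |
| Gaussian | $T\sim\mathcal N(0,\mathrm{Id})$ | $S_{\rm G}(Z)$ |
| Sub-Gaussian | $\mathbb E e^{\langle u,T\rangle}\le e^{\lVert u\rVert^2/2}$ for all $u$ | $S_{\rm sub}(Z)$ |

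For the first two, maximizing gain at a fixed width is the same as minimizing squared error. A code is *$\eta$-optimal* if its score is within $\eta$ of the supremum over codes obeying the budget.

**Proposition 1 (Which teachers never overstate information).** *Fix a context and let $\tau(X)=\mathbb E[T\mid X]$. The following are equivalent.*

1. *$g(T,Z)\le2I(X;Z)$ for every channel from $X$ to $Z$.*
2. *$|\mathbb E_\nu\tau|^2\le2\,\mathrm{KL}(\nu\|P_X)$ for every $\nu$ with bounded density relative to $P_X$.*
3. *$\tau(X)$ is sub-Gaussian.*

This is the Bobkov–Götze duality in our notation. It gives

$$S_{\rm G}(Z)\le S_{\rm sub}(Z)\le I(Z).\tag{1}$$

A single code with a large score therefore forces every near-optimal code to be informative.

Whitening has no such bound. For finite $X$, its best teacher lists an orthonormal basis of centered functions. Thus $2S_{\rm W}$ is the conditional Pearson divergence.

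**Proposition 2 (The masked bit strings).** *For the two-string sources of Anonymous (2027, Appendix H), with any request, retention and availability probabilities, every $\eta$-optimal code for $S_{\rm G}$ has regret at most $\eta+O(\log(n+1))$.*

For some of these sources, every optimum of $S_{\rm W}$ has regret linear in $n$, by Theorem 14 of that paper. Appendix A proves both propositions.

## 3 What the score measures for an arbitrary source

For a square-integrable feature $\varphi(X)\in\mathbb R^m$, put $\operatorname{mmse}(\varphi\mid Z)=\mathbb E|\varphi-\mathbb E[\varphi\mid Z]|^2$. Its rate-distortion function is

$$R_\varphi(D)=\inf\{I(X;U):\mathbb E|\varphi(X)-U|^2\le D\}.$$

Predicting $\varphi$ with error $D$ certifies $R_\varphi(D)$ nats of information.

For a finite target, we can ask what all squared errors certify together. Define the *second-order information*

$$I_2(Z)=\min_W\big\{I(X;W\mid V):\ \operatorname{mmse}(\varphi\mid W,V)\le\operatorname{mmse}(\varphi\mid Z,V)\text{ for all }\varphi(X,V)\big\},$$

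where $W$ is generated from $(X,V)$. Clearly $I_2(Z)\le I(Z)$.

Suppose a lower bound on information is valid for all channels, and cannot decrease when all squared errors weakly improve. Evaluating it at the minimizing $W$ shows that it is at most $I_2(Z)$. This covers any choice of features, any normalization and any monotone rescaling of the errors. Gaussian normalization reaches this limit up to constants.

**Theorem 3 (Characterization of the Gaussian score).** *There is a universal constant $C$ with the following properties.*

*(a) Without context, for every target $X$, every finite-valued code $Z$, every square-integrable feature $\varphi$ and every $D>\operatorname{mmse}(\varphi\mid Z)$,*

$$R_\varphi(D)\le C\{S_{\rm G}(Z)+1\}.$$

*(b) For every finite target, finite context and finite-valued code,*

$$S_{\rm G}(Z)\le S_{\rm sub}(Z)\le I_2(Z)\le C\{S_{\rm G}(Z)+1\}.$$

The constant does not depend on dimension, alphabet size or maximal correlation. Part (a) loses no factor in the distortion. This matters for weak predictions, where doubling the distortion can reduce the required rate to zero.

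The proof has three steps. Convex duality turns a small score into a Poisson channel of small information that estimates every conditional mean $\mathbb E[F(Z)\mid X]$ without bias. Applied to a feature built from an optimal quantizer, this channel bounds that quantizer's cost. A second application removes the quantizer's bias, and averaging restores the original distortion (Appendix B).

**Corollary 4 (Allocation and Gaussian decoders).**

*(a) For every finite source and budget, every $\eta$-optimal code $\widehat Z$ for $S_{\rm G}$ satisfies*

$$I(\widehat Z)\ge C^{-1}\sup_ZI_2(Z)-1-\eta.$$

*(b) Suppose $X=f(Z)+N$, where $Z$ is finite-valued and $N$ is independent nonsingular Gaussian noise. For every $f$ and every law of $Z$,*

$$C^{-1}I(X;Z)-1\le S_{\rm G}(Z)\le I(X;Z).$$

*Proof.* Part (a) combines (1) with Theorem 3(b). For (b), whiten the noise and take $\varphi(X)=X\in\mathbb R^m$. Then $\operatorname{mmse}(\varphi\mid Z)=m$. The Shannon lower bound gives $R_\varphi(D)\ge I(X;Z)-\frac m2\log(D/m)$. Apply Theorem 3(a) and let $D\downarrow m$. □

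## 4 Allocation for Gaussian sources

Let $Y$ be a standard Gaussian vector. An independent request $V$ takes the value $j$ with probability $p_j$. Its target is

$$X_j=A_jY+N_j,$$

with independent standard Gaussian noise. The matrices $A_j$ are arbitrary, so requests may overlap and need not share eigenvectors. No complementary source observation is supplied.

**Theorem 5 (Agreement over all fixed-bit encoders).** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for every source above and every $n\ge1$:*

*(a) every $\eta$-optimal code for $S_{\rm sub}$ satisfies*

$$I(Z)\ge(1-\varepsilon)I^*-C_\varepsilon-\eta;$$

*(b) every $\eta$-optimal code for $S_{\rm G}$ satisfies*

$$I(Z)\ge\Big(\frac1{2\log2}-\varepsilon\Big)I^*-C_\varepsilon-\eta.$$

*Part (a) remains true when the score uses only deterministic teachers of width at most $\max_j\dim X_j+C_\varepsilon n$.*

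The fraction $1/(2\log2)$ is about $.721$. Since encoders and teachers are unrestricted, the theorem also applies when $Y$ and the $X_j$ are observed through injective measurable maps.

A linear teacher does not suffice for the proof. It gains $u$ from a direction with squared correlation $u$, whereas twice that direction's information is

$$-\log(1-u)=u+u^2/2+u^3/3+\cdots .$$

Our teacher normalizes a block of $N$ target coordinates to a unit vector $x$. It outputs the centered tensors $\sqrt{(N-1)/p}\,x^{\otimes p}$, one for each of finitely many terms of this series. The sharp logarithmic Hardy–Littlewood–Sobolev inequality says that these tensors are jointly sub-Gaussian. A random projection reduces their width.

For part (b), the teacher outputs a Gaussian tensor whose associated polynomial is maximized at $x$. Its gain is controlled by the ground-state energy of a spherical spin glass. Appendix C gives both constructions.

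## 5 Information that squared error overlooks

Second-order information can be far smaller than predictive information.

**Proposition 6 (One bad code for all teachers).** *Let $n=2k+1$ and $\delta=2^{-k/2}$. There are a finite source and an $n$-bit code $Z_0$ such that $I(Z_0)\le2\delta I^*$, while*

$$g(T,Z_0)\ge(1-\delta)\sup_Zg(T,Z)$$

*for every centered teacher $T$.*

*Proof.* Put $q=2^k$ and let $X$ be uniform on $\mathbb F_q^2$. The encoder sees a uniformly random nonvertical line $L$ through $X$. It also sees $Z_0$, which independently reveals $X$ with probability $\delta$ and is blank otherwise. Either observation fits the budget. Hence $I^*\ge\log q$ and $I(Z_0)=2\delta\log q$.

Let $\tau=\mathbb E[T\mid X]$. Two points with different first coordinates lie on exactly one such line, so

$$g(T,L)=q^{-1}\big(\mathbb E|\tau|^2-\mathbb E|\mathbb E[\tau\mid X_1]|^2\big)\le\delta^2\,\mathbb E|\tau|^2 .$$

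Both observations together gain at most $(\delta+\delta^2)\mathbb E|\tau|^2$. The code $Z_0$ gains $\delta\,\mathbb E|\tau|^2$. □

## 6 Conclusion

For finite sources, Gaussian normalization makes latent prediction measure second-order information, up to universal constants. For Gaussian sources with later requests, sub-Gaussian normalization selects codes with asymptotically optimal predictive information.

We have not shown that $1/(2\log2)$ is sharp, and the constant in Theorem 3 is not optimized. The exactly Gaussian teachers can be very wide. Our results do not address training dynamics or the enforcement of normalization from finite samples.

## References

Anonymous. How training objectives allocate predictive information. Under review at ICLR, 2027.

M. Assran et al. Self-supervised learning from images with a joint-embedding predictive architecture. *CVPR*, 2023.

A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 66, 2013.

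R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

W. Beckner. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Ann. of Math.*, 138, 1993.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.

E. Carlen and M. Loss. Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. *Geom. Funct. Anal.*, 2, 1992.

G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 6, 2005.

W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 350, 2017.

A. Ermolov, A. Siarohin, E. Sangineto, and N. Sebe. Whitening for self-supervised representation learning. *ICML*, 2021.

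P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56, 2010.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? Preprint, 2026.

M. Levy, A. Lidayan, and Y. Goldberg. Predictive closure: A set-level characterization of JEPA's feature selection. arXiv:2610.27364, 2026.

J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

J. Liu, T. Courtade, P. Cuff, and S. Verdú. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260, 2017.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 64, 2018.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.

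R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

# Supporting material

Appendix A proves Propositions 1 and 2. Appendix B proves Theorem 3, and Appendix C proves Theorem 5.

## A Normalized teachers

### A.1 Proof of Proposition 1

We use the Donsker–Varadhan formula

$$\log\mathbb E e^{\langle u,\tau\rangle}=\sup_\nu\{\langle u,\mathbb E_\nu\tau\rangle-\mathrm{KL}(\nu\|P_X)\}.$$

By truncation, bounded densities suffice in the supremum. Thus (2) implies (3).

If (3) holds, the choice $u=\mathbb E_\nu\tau$ gives the inequality in (2) for every $\nu$ of finite divergence. Averaging over the posteriors $\nu=P_{X\mid Z}$ gives (1).

Finally, let $\nu$ have bounded density $r$, and define a bit by $P(Z=1\mid X)=t\,r(X)$. Then $g(T,Z)\ge t|\mathbb E_\nu\tau|^2$ and $I(X;Z)=t\,\mathrm{KL}(\nu\|P_X)+O(t^2)$. Letting $t\downarrow0$ shows that (1) implies (2). □

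### A.2 The pulse teacher and Proposition 2

Let a label $c$ be uniform on $\{1,\dots,M\}$, with $M\ge2$. The *pulse teacher* draws $T\sim\mathcal N(0,\mathrm{Id}_M)$ conditioned on coordinate $c$ being largest. Unconditionally, $T$ is standard Gaussian.

Let $a_M$ be the expected maximum of $M$ independent standard normals. Then $a_M^2\le2\log M$ and $a_M^2=2\log M-O(\log\log M)$ as $M\to\infty$. Given $c$, coordinate $c$ has mean $a_M$, and every other coordinate has mean $-a_M/(M-1)$. Suppose a guess $\widehat c$ has error probability $P_e$. The predictor $a_Me_{\widehat c}$ then gains at least

$$a_M^2(1-4P_e).\tag{2}$$

In the two-string sources, $X$ is uniform on at most $2^n$ values given $V$. By Proposition 12 of Anonymous (2027), a raw or parity code is prediction-optimal. In each context, that code either determines $X$ or is independent of it. Applying (2) with $P_e=0$ in the first kind of context gives it score at least $I^*-O(\log(n+1))$. Proposition 2 follows from (1). □

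## B Second-order information

Until Appendix B.4, there is no context and $X$ is finite, with a law $\mu$ of full support. Put $s=S_{\rm sub}(Z)$ and $s'=s+\frac12$.

### B.1 A small score gives an inexpensive simulator

**Lemma 7.** *For every $A>0$ there is a channel from $X$ to $W$ with $I(X;W)\le As'$ and the following property. Every vector function $F(Z)$ has an estimator $\widehat F(W)$ with*

$$\mathbb E[\widehat F\mid X]=\mathbb E[F\mid X],\qquad \mathbb E\big|\widehat F-\mathbb E[F\mid X]\big|^2\le\mathbb E|F|^2/A.$$

*Proof.* Let $H$ be the space of centered functions in $L^2(\mu)$. For a distribution $\nu$, put $b_\nu=d\nu/d\mu-1\in H$. Define

$$Q_Z=\sum_zP(z)\,b_{P_{X|z}}\otimes b_{P_{X|z}}.$$

Each operator $K\succeq0$ on $H$ has the form $\sum_a\tau_a\otimes\tau_a$ for a centered feature $\tau$. For this feature,

$$g(\tau,Z)=\operatorname{tr}KQ_Z,\qquad |\mathbb E_\nu\tau|^2=\langle b_\nu,Kb_\nu\rangle .$$

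Fix $s<s''<s'$. Let $\mathcal C$ consist of the symmetric operators dominated by some finite sum $\sum_i\lambda_i\,b_{\nu_i}\otimes b_{\nu_i}$ with $\lambda_i>0$ and $\sum_i\lambda_i\mathrm{KL}(\nu_i\|\mu)\le s''$. This set is convex. Giving small weights to all point masses shows that it contains a neighborhood of zero.

Suppose $Q_Z\notin\overline{\mathcal C}$. Some $K\ne0$ then strictly separates it from $\mathcal C$. Since $\mathcal C$ is closed downward, $K\succeq0$. Separation gives

$$\operatorname{tr}KQ_Z>s''\gamma,\qquad \gamma=\sup_{\nu\ne\mu}\frac{\langle b_\nu,Kb_\nu\rangle}{\mathrm{KL}(\nu\|\mu)}\in(0,\infty).$$

By Proposition 1, the feature corresponding to $2K/\gamma$ is sub-Gaussian. Hence $\operatorname{tr}KQ_Z\le s\gamma$, a contradiction.

It follows that $(s''/s')Q_Z\in\mathcal C$. After rescaling the weights,

$$Q_Z\preceq\sum_i\lambda_i\,b_{\nu_i}\otimes b_{\nu_i},\qquad\sum_i\lambda_i\mathrm{KL}(\nu_i\|\mu)\le s'.\tag{3}$$

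Put $r_i=d\nu_i/d\mu$. Given $X$, let $W=(W_i)$ be independent Poisson counts with means $A\lambda_ir_i(X)$. Comparison with independent counts of means $A\lambda_i$ gives

$$I(X;W)\le A\sum_i\lambda_i\,\mathbb E[r_i\log r_i-r_i+1]\le As'.$$

Define $B:L^2(P_Z)\to H$ by $BF=\mathbb E[F\mid X]-\mathbb EF$. Define $B_1:L^2(\lambda)\to H$ by $B_1c=\sum_i\lambda_ic_ib_{\nu_i}$. Inequality (3) says $BB^*\preceq B_1B_1^*$, so $B=B_1\Gamma$ for a contraction $\Gamma$. Apply it coordinatewise, put $c=\Gamma F$, and set

$$\widehat F=\mathbb EF+\sum_ic_i(W_i/A-\lambda_i).$$

Its conditional mean is $\mathbb EF+B_1c=\mathbb E[F\mid X]$. Its mean conditional variance is $\sum_i\lambda_i|c_i|^2/A\le\mathbb E|F|^2/A$. □

### B.2 From simulation to quantization

Lemma 7 controls error relative to the size of $F$. We need error relative to its fluctuation given $X$, which can be much smaller.

**Lemma 8.** *Suppose $v>0$ and $\mathbb E|f(Z)-\mathbb E[f\mid X]|^2\le v$. There is a channel from $Z$ to $U$ with*

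$$\mathbb E|f(Z)-U|^2\le80v,\qquad I(Z;U)\le80(s+1).$$

*Proof.* Let $\mathcal Y$ be the finite range of $f$, and put $\beta=v/(s+1)$. Among channels from $Z$ to $\mathcal Y$, choose one minimizing

$$L=\mathbb E|f(Z)-U|^2+\beta I(Z;U).$$

It suffices to prove $L\le80v$. Let $q$ be the output law of this channel, and define

$$d(y)^2=\min_\pi\Big\{\sum_{c\in\mathcal Y}\pi(c)|y-c|^2+\beta\,\mathrm{KL}(\pi\|q)\Big\},$$

with minimizer $\pi_y$. Substituting the optimal channel gives $\mathbb E\,d(f)^2\le L$. The channel $z\mapsto\pi_{f(z)}$ gives the reverse inequality. Thus $\mathbb E\,d(f)^2=L$. For each $\pi$, the square root of the expression in braces is 1-Lipschitz in $y$. Hence $d$ is 1-Lipschitz.

**A feature adapted to the quantizer.** Write $d=d(y)$, $d'=d(y')$ and $r=|y-y'|$. The kernel

$$\frac{2d^2d'^2}{d^2+d'^2+r^2}=2\int_0^\infty d^2e^{-td^2}\,d'^2e^{-td'^2}\,e^{-tr^2}\,dt$$

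is positive semidefinite, because Gaussian kernels are. We set it to zero when $dd'=0$. Write it as $\langle F(y),F(y')\rangle$. Then $|F(y)|=d(y)$, and for $y\ne y'$,

$$|F(y)-F(y')|^2=\frac{(d^2-d'^2)^2+r^2(d^2+d'^2)}{d^2+d'^2+r^2}.$$

Since $|d-d'|\le r$,

$$\tfrac12\min(r^2,d^2)\le|F(y)-F(y')|^2\le3r^2.\tag{4}$$

Apply the upper bound to two copies of $Z$ that are independent given $X$. This gives $\mathbb E|F(f)-\mathbb E[F(f)\mid X]|^2\le3v$.

Now use Lemma 7 for $F(f(Z))$ with $A=16$, drawing $W$ independently of $Z$ given $X$. Then

$$\mathbb E|F(f)-\widehat F|^2\le3v+L/16.$$

Let $U_1\in\mathcal Y$ minimize $|F(U_1)-\widehat F|$, so that $|F(f)-F(U_1)|\le2|F(f)-\widehat F|$. The lower bound in (4) gives

$$\mathbb E\min\{|f-U_1|^2,\ d(f)^2\}\le24v+L/2.\tag{5}$$

**A competing quantizer.** Let $E$ be the event $|f-U_1|>d(f)$. Output $U_1$ outside $E$, and a fresh sample from $\pi_f$ on $E$. This defines another channel from $Z$ to $\mathcal Y$. By the chain rule, its information is at most

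$$I(Z;U_1)+\log2+\mathbb E[\mathbf 1_E\,\mathrm{KL}(\pi_f\|q)].$$

Data processing gives $I(Z;U_1)\le I(X;W)\le16s'$. On $E$, the expected distortion plus $\beta\,\mathrm{KL}(\pi_f\|q)$ equals $d(f)^2$. Minimality of $L$ and (5) therefore give

$$L\le24v+L/2+\beta(16s'+\log2).$$

Hence $L\le48v+32\beta(s+1)=80v$. □

### B.3 Restoring the original distortion

Fix $\varphi$ and $D>\operatorname{mmse}(\varphi\mid Z)$. Put

$$f=\mathbb E[\varphi\mid Z],\qquad\psi=\mathbb E[f\mid X],\qquad v=D-\mathbb E|\varphi-\psi|^2 .$$

Orthogonality gives $\operatorname{mmse}(\varphi\mid Z)=\mathbb E|\varphi-\psi|^2+\mathbb E|f-\psi|^2$. Thus $v>\mathbb E|f-\psi|^2$, and Lemma 8 supplies $U$.

The bias $e(Z)=f(Z)-\mathbb E[U\mid Z]$ has $\mathbb E|e|^2\le80v$. Apply Lemma 7 to $e$ with $A=1$, independently of $U$ given $X$. The sum $U'=U+\widehat e$ satisfies

$$\mathbb E[U'\mid X]=\psi,\qquad\mathbb E|U'-\psi|^2\le(\sqrt{80}+1)^2v+80v\le180v.$$

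Information is subadditive over conditionally independent channels, so $I(X;U')\le81(s+1)$.

Let $\overline U$ average 180 copies of $U'$ that are independent given $X$. Then

$$\mathbb E|\varphi-\overline U|^2\le\mathbb E|\varphi-\psi|^2+v=D,\qquad I(X;\overline U)\le15000(s+1).\tag{6}$$

### B.4 Proof of Theorem 3

**Gaussian teachers.** We use the convex-order form of Talagrand's comparison theorem (van Handel, 2025). There is a universal $c$ such that every sub-Gaussian vector $\tau$ satisfies $\mathbb E\Psi(\tau)\le\mathbb E\Psi(cG)$ for all convex $\Psi$, where $G$ is standard Gaussian.

By Strassen (1965), there is a coupling with $\mathbb E[cG\mid\tau]=\tau$. Drawing $G$ from this coupling defines a Gaussian teacher with gain $g(\tau,Z)/c^2$. Consequently

$$S_{\rm sub}(Z)\le c^2S_{\rm G}(Z).\tag{7}$$

**Part (a).** For finite $X$, combine (6) and (7). In general, choose finite-valued features $\varphi_k\to\varphi$ in $L^2$, and apply (6) with target $\varphi_k(X)$. Quantizing the target cannot increase the score. The errors $\operatorname{mmse}(\varphi_k\mid Z)$ converge to $\operatorname{mmse}(\varphi\mid Z)$. The triangle inequality and the strict inequality on $D$ finish the proof.

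**Part (b).** All three quantities are averages of their values in each context, so fix one. If $W$ is feasible for $I_2$, every sub-Gaussian teacher has $g(T,Z)\le g(T,W)\le2I(X;W)$. Thus $S_{\rm sub}\le I_2$.

For the other direction, consider

$$\mathcal Q=\{Q_W:I(X;W)\le15000(s+1)\}.$$

Channels correspond to laws of the posterior on the probability simplex with mean $\mu$. Both $Q_W$ and $I(X;W)$ are continuous linear functions of that law. Hence $\mathcal Q$ is compact and convex.

If no member dominates $Q_Z$, separation gives $K\succeq0$ with $\max_{Q\in\mathcal Q}\operatorname{tr}KQ<\operatorname{tr}KQ_Z$. For the corresponding feature, this contradicts (6) when $D$ is close enough to its mmse. So some $Q_W\in\mathcal Q$ satisfies $Q_W\succeq Q_Z$, which is the constraint defining $I_2$. Now apply (7). □

## C Gaussian sources

Put $m(u)=-\frac12\log(1-u)$. Let $\kappa=1$ for sub-Gaussian teachers and $\kappa=1/(2\log2)$ for Gaussian teachers. Assume $\varepsilon<1/10$. The constant $C_\varepsilon$ may change between occurrences.

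By (1), it suffices to construct one code with score at least $(1-9\varepsilon)\kappa I^*-C_\varepsilon$, and then rescale $\varepsilon$.

### C.1 A Gaussian channel bounds every code

For $0\prec K\preceq\mathrm{Id}$, let $W=(\mathrm{Id}-K)^{1/2}Y+K^{1/2}G$, with $G$ an independent standard Gaussian. Then

$$I(Y;W)=-\tfrac12\log\det K,\qquad I(X_j;W)=\tfrac12\log\frac{\det(\mathrm{Id}+A_jA_j^\top)}{\det(\mathrm{Id}+A_jKA_j^\top)}.$$

Let $\Phi(R)$ be the maximum of $\sum_jp_jI(X_j;W)$ over these channels with $I(Y;W)\le R$. For one request, this is the Gaussian information bottleneck (Chechik et al., 2005).

The function $\Phi$ is concave. To see this, join two admissible matrices by a path $K_t=B\operatorname{diag}(e^{t\lambda_i})B^\top$. Convexity of the exponential gives $K_t\preceq\mathrm{Id}$ for $t\in[0,1]$. The function $\log\det K_t$ is affine. By Cauchy–Binet, $\det(\mathrm{Id}+A_jK_tA_j^\top)$ is a nonnegative combination of exponentials in $t$, so its logarithm is convex.

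We use the Gaussian extremal theorem of Liu et al. (2017). For $c_j\ge0$, consider the combination of differential entropies

$$\mathsf h(Y\mid U)-\sum_jc_j\,\mathsf h(A_jY+N_j\mid U).$$

Over all laws of $(Y,U)$ with finite $U$ and $\mathbb E\operatorname{Cov}(Y\mid U)\preceq\mathrm{Id}$, its supremum is attained with $Y$ Gaussian and $U$ constant.

Take $U=Z$ and $c_j=p_j/\lambda$. Since $I(Y;Z)\le h$, for every $\lambda>0$,

$$I(Z)\le\sup_R\{\Phi(R)+\lambda(h-R)\}.$$

The function $\Phi$ is concave, bounded and nondecreasing, so $I^*\le\Phi(h)$. Also $\Phi(0)=0$. We can therefore fix a Gaussian channel with

$$I(Y;W)\le(1-\varepsilon)h,\qquad\sum_jp_jI_j\ge(1-\varepsilon)I^*,\qquad I_j:=I(X_j;W)\le h.\tag{8}$$

### C.2 Teachers for a block of equal correlations

**Lemma 9.** *Fix $v\in(0,1)$. Let $(\xi_i,w_i)_{i\le N}$ be independent pairs of standard normals, jointly Gaussian with correlation $\sqrt v$. For all large $N$, there is a teacher of $\xi$ with*

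$$g(T,w)\ge(1-\varepsilon)\,2\kappa Nm(v).$$

*The sub-Gaussian teacher is deterministic and has $|T|^2\le C_{\varepsilon,v}N$.*

*Proof.* Put $x=\xi/|\xi|$. It has the uniform law $\sigma$ on $S^{N-1}$.

**Sub-Gaussian teacher.** The sharp logarithmic Hardy–Littlewood–Sobolev inequality (Carlen & Loss, 1992; Beckner, 1993) states that, for probability measures $\nu$ with bounded density,

$$(N-1)\iint\log\frac1{1-x\cdot y}\,d(\nu-\sigma)(x)\,d(\nu-\sigma)(y)\le2\,\mathrm{KL}(\nu\|\sigma).$$

Expand the logarithm. Its partial sums are dominated by the integrable function $-\log(1-|x\cdot y|)$. We obtain

$$\sum_{p\ge1}\frac{N-1}p\,\big|\mathbb E_\nu x^{\otimes p}-\mathbb E_\sigma x^{\otimes p}\big|^2\le2\,\mathrm{KL}(\nu\|\sigma).$$

By Proposition 1, the teacher

$$T=\Big(\sqrt{(N-1)/p}\,\big(x^{\otimes p}-\mathbb E_\sigma x^{\otimes p}\big)\Big)_{p\le k}$$

is sub-Gaussian. With $\ell_k(t)=\sum_{p\le k}t^p/p$, it satisfies $|T|^2\le4N\ell_k(1)$.

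Let $x'$ be a copy of $x$ that is independent given $w$, and let $x''$ be an unconditionally independent copy. Then

$$g(T,w)=(N-1)\{\mathbb E\ell_k(x\cdot x')-\mathbb E\ell_k(x\cdot x'')\}.$$

The two inner products converge in probability to $v$ and $0$. Hence $g(T,w)/N\to\ell_k(v)$. Choose $k$ with $\ell_k(v)>(1-\varepsilon)2m(v)$.

**Gaussian teacher.** Let $T$ be standard Gaussian in $(\mathbb R^N)^{\otimes p}$. The ground-state formula for the pure spherical model (Auffinger et al., 2013; Chen & Sen, 2017), in variational form, gives

$$\frac{\mathbb E\max_{|x|=1}\langle T,x^{\otimes p}\rangle}{\sqrt N}\to e_p,\qquad e_p^2=\inf_{\theta>0}\Big(1+\frac p\theta\Big)\log(1+\theta).\tag{9}$$

In particular, $e_1^2=1$, $e_2^2=2$ and $e_3^2>2.74$.

With ties broken in a rotation-invariant way, the maximizer is uniform on the sphere. The teacher draws $T$ conditioned on that maximizer being $x$. Its output is therefore standard Gaussian.

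Put $q=N^{-p/2}w^{\otimes p}$, so that $\mathbb E|q|^2\to1$. Define

$$r(x)=\mathbb E[q\mid x]-v^{p/2}x^{\otimes p}.$$

The representation $w=\sqrt v\,|\xi|x+\sqrt{1-v}\,G$ shows that $r$ is Lipschitz, uniformly in $N$. By symmetry, $|r(x)|$ is constant. If $w'$ is a copy of $w$ that is independent given $x$, then

$$|r|^2=\mathbb E(w\cdot w'/N)^p-2v^{p/2}\,\mathbb E(w\cdot x/\sqrt N)^p+v^p\longrightarrow0 .$$

Dudley's entropy bound (Vershynin, 2018) now gives $\mathbb E\sup_x|\langle T,r(x)\rangle|=o(\sqrt N)$. Using the best multiple of $q$ as predictor,

$$g(T,w)\ge\frac{(\mathbb E\langle T,q\rangle)^2}{\mathbb E|q|^2}=(e_p^2v^p+o(1))N.$$

**Choice of degree.** It remains to find $p$ such that

$$e_p^2\ge\kappa\,v^{-p}\log\frac1{1-v},\qquad\kappa=\frac1{2\log2}.\tag{10}$$

We first show that $e_p^2\ge\log(4.5p)$ for $p\ge3$. Fix $\theta$ in (9) and put $\lambda=\log(1+\theta)/\theta$.

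- If $\lambda\ge1/3$, then $\log(1+\theta)+p\lambda-\log p$ is nondecreasing for $p\ge3$. It is therefore at least $e_3^2-\log3>\log4.5$.
- If $\lambda<1/3$, then $\theta>5$. Since $p\lambda-\log p\ge1+\log\lambda$, the same expression is at least $1+\log\log6>\log4.5$.

The right side of (10) is convex in $\log v$, so it suffices to check the endpoints of an interval. On $(0,.5]$ with $p=1$, it is at most $1$. On $[.5,.85]$ with $p=2$, it is at most $2$. On $[.85,.9]$ with $p=3$, it is below $2.3$.

For $v\ge.9$, put $a=\log(1/\kappa)>.326$ and $p=\lfloor a/\log(1/v)\rfloor\ge3$. Then $v^p\ge\kappa$. Since $\log(1/v)\le(1-v)/v$,

$$\frac1{1-v}\le1+\frac{p+1}a\le4.5p .$$

This proves (10). □

### C.3 Arbitrary spectra

Fix a request $j$. Canonical correlation analysis decomposes the dependence of $X_j$ and $W$ into independent standard pairs $(\xi_i,w_i)$. Their squared correlations $u_i$ satisfy $I_j=\sum_im(u_i)$. Independent teachers on disjoint sets of coordinates can be concatenated. This preserves either normalization and adds the gains.

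**Weak coordinates.** If $u_i\le\varepsilon$, output $\xi_i$. Its gain is $u_i\ge(1-\varepsilon)2m(u_i)$.

**Strong coordinates.** For $u=u_i$ near one, divide the line into $M=\lfloor\varepsilon/\sqrt{1-u}\rfloor$ intervals of equal Gaussian probability. Apply the pulse teacher to the interval containing $\xi_i$, and guess the interval containing $w_i$.

For independent standard normals $\xi,\xi'$, the stationary process $\xi\cos t+\xi'\sin t$ crosses each level at most twice per period. A given endpoint therefore separates $\xi_i$ and $w_i$ with probability at most

$$\frac{\arccos\sqrt u}{\pi}\le\frac{\sqrt{1-u}}2 .$$

Hence $P_e\le\varepsilon/2$. Also $a_M^2/(2m(u))\to1$ as $u\to1$. By (2), there is $u_\varepsilon<1$ such that the gain is at least $(1-3\varepsilon)2m(u)$ whenever $u\ge u_\varepsilon$. The teacher's conditional mean has squared norm $a_M^2M/(M-1)\le4m(u)$.

**Remaining coordinates.** Divide $[\varepsilon,u_\varepsilon]$ into finitely many bands $[v,v']$ with $m(v)\ge(1-\varepsilon)m(v')$. Within a band, add noise to each $w_i$ to reduce its squared correlation to $v$. This can only reduce the gain. Apply Lemma 9 if the band has enough coordinates, and discard the band otherwise. The discarded information is at most $C_\varepsilon$.

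The combined teacher has gain at least $2(1-3\varepsilon)\kappa I_j-C_\varepsilon$.

### C.4 Reducing the width

**Lemma 10.** *Let $\tau(X)$ be sub-Gaussian with $|\tau|\le L$, where $L\ge1$. There is a linear map $\Pi$ into $O(L^2/\varepsilon^2)$ dimensions such that $\Pi\tau$ is sub-Gaussian and $g(\Pi\tau,W)\ge(1-5\varepsilon)g(\tau,W)$.*

*Proof.* By Proposition 1, the set

$$\mathcal A=\Big\{\mathbb E_\nu\tau\big/\sqrt{2\,\mathrm{KL}(\nu\|P_X)}:\ 0<\mathrm{KL}(\nu\|P_X)<\infty\Big\}$$

lies in the unit ball. Let $\gamma$ be a standard Gaussian vector and put $f=\langle\gamma,\tau\rangle$. For fixed $\gamma$, the variable $f$ is centered, so the same proposition gives $\sup_{a\in\mathcal A}\langle\gamma,a\rangle=O(\|f\|_{\psi_2})$.

Put $B=\mathbb E_Xe^{f^2/(4L^2)}$. Jensen's inequality gives $\|f\|_{\psi_2}^2\le4L^2\max(1,\log_2B)$, and $\mathbb E_\gamma B\le\sqrt2$. Thus $\mathcal A$ has Gaussian width $O(L)$.

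Let $G$ have $D$ rows and independent $\mathcal N(0,1/D)$ entries. The Sudakov–Fernique inequality gives

$$\mathbb E\sup_{a\in\mathcal A}|Ga|\le1+O(L/\sqrt D).$$

Take $D$ to be a large multiple of $L^2/\varepsilon^2$. By Gaussian concentration, the supremum is at most $1+2\varepsilon$ with probability at least $3/4$.

The gain $g(G\tau,W)$ has mean $g(\tau,W)$ and variance at most $2g(\tau,W)^2/D$. It is therefore at least $(1-\varepsilon)g(\tau,W)$ with probability at least $3/4$. Choose $G$ with both properties, put $\Pi=G/(1+2\varepsilon)$, and apply Proposition 1. □

In the sub-Gaussian case, replace each pulse teacher by its conditional mean. At most $2I_j/\varepsilon$ coordinates are not weak. Their teachers therefore have total squared norm at most $C_\varepsilon h$. Apply Lemma 10 to their concatenation. The resulting deterministic teacher has width at most $\dim X_j+C_\varepsilon n$.

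For either normalization, we now have teachers with

$$\tfrac12g(T_j,W)\ge(1-8\varepsilon)\kappa I_j-C_\varepsilon.\tag{11}$$

Padding with zeros or independent Gaussians gives them a common width.

### C.5 Replacing the channel by a fixed-bit code

We use rejection sampling, as in channel simulation (Harsha et al., 2010). Let $\rho=dP_{YW}/d(P_Y\otimes P_W)$ and put $B=e^{(1-\varepsilon/2)h}$.

Draw a codebook of $2^n-1$ independent samples from $P_W$. The encoder scans it and accepts an entry $w$ with probability $\mathbf 1\{\rho\le B\}\,\rho(Y,w)/B$. It stores the first accepted index, or a failure symbol.

Each trial succeeds with probability at most $1/B$ given $Y$. Averaged over codebooks, the law of $Y$ and the selected entry, on success, is therefore $c(y)\mathbf 1\{\rho\le B\}P_{YW}$, where

$$c(y)\ge c_0:=1-(1-1/B)^{2^n-1}.$$

Let the encoder keep a success with probability $c_0/c(Y)$. The law on success becomes $(1-\omega)P_{YW}$, with $\omega=1-c_0\mathbf 1\{\rho\le B\}\in[0,1]$.

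The information density of a Gaussian pair has variance equal to the sum of its squared canonical correlations. This is at most twice its mutual information. By (8) and Chebyshev's inequality,

$$\pi:=\mathbb E\omega\le\frac8{\varepsilon^2h}+\exp\big(-\tfrac12e^{\varepsilon h/2}\big)\le\frac{C_\varepsilon}h .$$

On success, predict $q_j(W)=\mathbb E[T_j\mid W]$ at the selected entry. On failure, predict zero. Put

$$\phi_j=\langle T_j,q_j(W)\rangle-\tfrac12|q_j(W)|^2 .$$

Then $\mathbb E\phi_j=\frac12g(T_j,W)$, and half the gain of our predictor is $\mathbb E[(1-\omega)\phi_j]$.

Let $\iota_j$ be the information density of $(X_j,W)$. Changing to the product measure and using the normalization gives $\mathbb Ee^{\phi_j-\iota_j}\le1$. Thus $\mathbb E(\phi_j-\iota_j)_+\le1$. By Cauchy–Schwarz and $I_j\le h$,

$$\mathbb E[\omega\phi_j]\le1+\mathbb E[\omega\iota_j]\le1+\pi I_j+\sqrt{2\pi I_j}\le C_\varepsilon .$$

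Average over requests and fix a codebook at least as good as the average. By (8) and (11), the resulting $n$-bit code has score at least $(1-9\varepsilon)\kappa I^*-C_\varepsilon$. This proves Theorem 5. □
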